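# Counterfactual Generation with an ℓ₁ Style Penalty: Identifiability Requires a Log-Convex Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual generation changes the style of an observation while keeping its content. Yan et al. (2023) identify content by minimizing the support size of the style columns of the decoder Jacobian. Their method trains with the $\ell_1$ norm of these columns and a Gaussian prior on the exogenous style. The prior looks immaterial, since one smooth prior can be transformed into any other. We ask which priors make the $\ell_1$ objective work, and find that the answer is the *log-convex* ones. If the prior is not log-convex, the objective has no minimizer, whatever the generator. For a Gaussian prior its infimum is zero, and along every minimizing sequence style transfer tends to the identity. This holds even for invertible decoders that have the correct dimensions and fit the data exactly. Conversely, for bounded style under a quantitative sparsity condition, a log-convex prior identifies the content, each exogenous style coordinate, and hence the counterfactuals. Identification is stable exactly when the log-convexity is strict. With positive curvature, the counterfactual error is of order at most the square root of the optimization error, and this exponent is optimal.

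## 1 Introduction

Reversing the sentiment of a review without changing its subject requires a representation that separates style from content. The two are usually dependent. Yan et al. (2023) therefore generate style from the content and an independent exogenous variable, and intervene on that variable. Their guarantees rest on an asymmetry: style influences fewer observed coordinates than content does. Accordingly, their sparsity objective charges only the style columns of the Jacobian.

The theorems count nonzero entries, whereas the resulting method, MATTE, sums absolute values. A count is unchanged when a latent coordinate is reparametrized, so the prior plays no part in the theory. A sum of absolute values lacks this invariance. Yan et al. also note that their penalty can push style information into the content variable, and they associate this with an oversized content dimension. This suggests a question. *With correct dimensions and a perfect fit, for which style priors does the $\ell_1$ penalty recover the counterfactuals?*

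We answer it with three results.

1) The optimal penalty depends on the prior only through the convex envelope of its density–quantile function. A minimizer can therefore exist only for a log-convex prior, and every prior supported on the whole line causes style collapse (Theorem 1).

2) For bounded and sufficiently sparse style, we compute the optimal value and show that log-convexity is also sufficient for identification (Theorem 2).

3) In that setting, all minimizing sequences recover the counterfactuals if and only if the prior is strictly log-convex (Theorem 3).

For instance, on $[-1,1]$ the prior $\propto e^{-s^2/2}$ collapses, the uniform prior identifies unstably, and the prior $\propto e^{+s^2/2}$ identifies stably.

## 2 Related work

**Content–style identification.** Kong et al. (2022) and Shrestha and Fu (2025) use several domains together with independence assumptions. Yan et al. (2023) allow dependence by using relative sparsity. Timilsina et al. (2026) allow it by using several domains and orthogonal Jacobian blocks. Recovering content and style does not in general recover a multivariate exogenous variable. This obstacle to counterfactual identification is studied by Nasr-Esfahany and Kıcıman (2023).

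**Jacobian sparsity and its relaxation.** Support-based guarantees include those of Zheng et al. (2022, 2026a) and the pointwise criteria of Matthes et al. (2025). Implementations commonly use an $\ell_1$ surrogate, as in Rhodes and Lee (2021). Zheng et al. (2026b) prove exact and approximate recovery for support counts over rotations, and point out that their $\ell_1$ relaxation can select a different solution. Nguyen and Fu (2025) obtain identifiability by maximizing Jacobian volume under $\ell_1$ row constraints, which is a different objective. We know of no earlier characterization of the minimizers of the $\ell_1$ style penalty, or of their dependence on the prior.

**Techniques.** Measure-preserving maps are a classical source of non-identifiability (Hyvärinen and Pajunen, 1999). Approximating random maps by oscillating deterministic ones, and certifying optimality by a pressure function, are ideas from incompressible flow (Brenier, 1989; Shnirelman, 1994). Our collapsing models resemble Katok's foliation with atomic conditional measures (Milnor, 1997) and the information hiding observed by Chu et al. (2017). The link between log-concavity and the density–quantile function appears in Bobkov (1996). Our sparsity assumption adapts the null space property of compressed sensing (see Cohen et al., 2009).

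## 3 The Style Penalty and Its Prior

**Data-generating process.** As in the theory of Yan et al., we work in one domain:
$$c\sim p_c,\qquad s=g_s(\tilde s;c),\qquad x=g(c,s)\in\mathbb R^{d_x}.$$
Here $p_c$ is a smooth positive density on $\mathbb R^{d_c}$. The exogenous style $\tilde s$ has $d_s$ independent coordinates and is independent of $c$. Both $d_c$ and $d_s$ are at least one. Replacing each $\tilde s_j$ by its quantile $v_j$ gives
$$x=G(c,v),\qquad v\sim\mathrm{Unif}(Q).$$
We allow $Q=(0,1)^{d_s}$, which covers Gaussian $\tilde s$, and $Q=[0,1]^{d_s}$, which we call *bounded style*. We assume that $G$ is a smooth diffeomorphism from $\mathcal Z=\mathbb R^{d_c}\times Q$ onto a submanifold $\mathcal X$. For bounded style, diffeomorphisms and their inverses are smooth up to the boundary.

**Exact models.** An *exact model* is a pair $M=(\hat p,\hat G)$, where $\hat p$ is a smooth positive density on $\mathbb R^{d_c}$, $\hat G:\mathcal Z\to\mathcal X$ is a diffeomorphism, and
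$$\hat G(\hat c,t)\sim p_x\quad\text{when }(\hat c,t)\sim\hat p\otimes\mathrm{Unif}(Q).$$
We also require the content Jacobian $J_{\hat c}\hat G$ to be integrable on $C\times Q$ for every compact $C$. This is automatic for bounded style. The model's counterfactual of $\hat G(\hat c,t)$ at style $t'$ is $\hat G(\hat c,t')$.

**The penalty.** A *prior* is a smooth positive density $\rho$ on an open interval, with distribution function $\Phi$. We call it *compact* if the interval is bounded and $\rho$ extends smoothly and positively to its closure.

The estimated exogenous style is $\hat s_j=\Phi^{-1}(t_j)$, and the decoder is $\hat g(\hat c,\hat s)=\hat G(\hat c,t)$. Write $\partial_j$ for the derivative in the $j$-th style quantile, and let $\|\cdot\|_1$ be the entrywise norm. By the chain rule, the expected penalty is
$$\mathbb E\|J_{\hat s}\hat g\|_1=\sum_{j=1}^{d_s}\mathbb E\big[I(t_j)\,\|\partial_j\hat G(\hat c,t)\|_1\big]=:\mathcal L_I(M),\qquad I:=\rho\circ\Phi^{-1}. \tag{1}$$
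We define $\mathcal L_W$ in the same way for any weight $W\ge0$. Section 5 relates (1) to MATTE's literal loss.

Since $I'\circ\Phi=(\log\rho)'$, the function $I$ is convex, strictly convex, concave or affine exactly when $\log\rho$ is. Let $\check I$ be the largest convex function below $I$ on $(0,1)$. Its value at $v$ is the infimum of the values at $v$ of the chords of $I$ over intervals containing $v$.

## 4 Identifiability under the ℓ₁ Penalty

### 4.1 Style Collapse without Log-Convexity

**Theorem 1.** *Take any process and any prior as in Section 3. Let all infima range over the exact models with $\mathcal L_I<\infty$, and suppose that there is at least one.*

*i. We have $\inf\mathcal L_I=\inf\mathcal L_{\check I}$. If $\rho$ is supported on all of $\mathbb R$, this value is zero.*

*ii. If $\rho$ is not log-convex, $\mathcal L_I$ has no minimizer.*

*iii. Suppose that $\rho$ is supported on all of $\mathbb R$, or is log-concave but not log-affine. Then every minimizing sequence $M_n$ satisfies*
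$$\|\hat G_n(\hat c,t')-\hat G_n(\hat c,t)\|_1\to0\quad\text{in probability}.$$
*Here $t'$ is independent of $(\hat c,t)$. Its law may depend on $n$, provided that its density is bounded by one fixed integrable function.*

Appendix A.1 gives the proof.

**Interpretation.** A model can store the style in the fine digits of one content coordinate. Given that coordinate, the style is then nearly constant. The decoder still has to traverse the full range of styles, because it is invertible. It can do so where the prior density is smallest, and a Gaussian prior makes this almost free. Part iii says that every sufficiently good solution then ignores most interventions.

**Contrast with prior work.** The usual non-identifiability examples exhibit a wrong model that ties with the true one. Here wrong models are strictly preferred, and no assumption on the generator can prevent it. In particular, choosing $d_c$ correctly does not.

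### 4.2 Log-Convex Priors for Content and Style Identification

Now let the style be bounded and the prior compact. Put
$$\kappa=1+\frac{\max I+\max|I'|}{\min I},$$
so that $\kappa=2$ for a uniform prior. For a fixed $j$, write $z=(y,v_j)$, where $y$ collects $c$ and the other style coordinates. Let $w_j(z)=\|\partial_jG(z)\|_1$, and let $A_j(z)$ be the support of the vector $\partial_jG(z)$.

**Assumption 1 (Quantitative influence sparsity).** *Each $\mathbb E\,w_j$ is finite. Moreover, there is $\gamma>0$ such that, for all $j$, all $z=(y,v_j)$ and all directions $\xi$,*
$$\big\|(J_yG(z)\xi)_{A_j(z)^c}\big\|_1\ \ge\ \big\|(J_yG(z)\xi)_{A_j(z)}\big\|_1+\kappa\int_0^1\|J_y\partial_jG(y,r)\,\xi\|_1\,dr+\gamma\|\xi\|_1. \tag{2}$$

**Theorem 2.** *For bounded style and a compact prior, Assumption 1 implies*
$$\inf\mathcal L_I=\mathcal L_*:=\sum_{j=1}^{d_s}\min\Big\{\mathbb E\big[\check I(v_j)w_j\big],\ \mathbb E\big[\check I(1-v_j)w_j\big]\Big\}.$$
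*The infimum is attained if and only if $\rho$ is log-convex. In that case every minimizer has the form*
$$\hat G(\hat c,t)=G(\phi(\hat c),\tau t),$$
*where $\phi$ is a diffeomorphism and $\tau$ is a symmetry of the cube, that is, a permutation combined with reflections $t_j\mapsto1-t_j$.*

Appendix A.2 gives the proof.

**Interpretation.** Content is recovered up to an invertible map. Each exogenous style coordinate is recovered up to its label and direction, and these do not depend on the content. Transferring the exogenous style of one observation to another therefore gives exactly the true counterfactual.

**Discussion on assumptions.** Inequality (2) says that changing the other latent variables has most of its effect outside the coordinates that style $j$ touches. Three examples show its scope.

*Style touches few coordinates.* Suppose that $q$ observed coordinates depend on style, each on one $v_j$, and that the $w_j$ are integrable and bounded below by a positive constant. On those coordinates, let the entries of $J_cG$ and $J_c\partial_jG$ be at most $B$ in absolute value. On the others, suppose that $\sum_i|\nabla_cG_i\cdot\xi|\ge\ell(d_x-q)\|\xi\|_1$. By the triangle inequality, (2) holds whenever
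$$\ell(d_x-q)>(1+\kappa)Bq.$$

*The style position moves.* A sentiment word can occur anywhere in a sentence. Take $d_c=d_s=1$ and $G_i(c,v)=c+\omega_i(c)v$. Let the $\omega_i$ form a smooth partition of unity with $|\omega_i'|\le1$, with none identically zero and at most two positive at each point. The first three terms of (2) are respectively at least $(d_x-2)|\xi|$, at most $4|\xi|$, and at most $2\kappa|\xi|$. Thus (2) holds for $d_x>6+2\kappa$, although style influences every coordinate somewhere.

*Magnitudes matter.* For $G(c,v)=(c,\lambda c+v)$, the assumption says $|\lambda|<1$. This is sharp for the uniform prior on $[0,1]$. Take $\hat c=\lambda c+v$, and let $t$ be the conditional quantile of $v$ given $\hat c$. This entangled model has penalty $1/|\lambda|$, while the true model has penalty $1$.

**Contrast with prior work.** Yan et al. identify $c$ and $s$. For $d_s\ge2$, rotating a Gaussian $\tilde s$ by a content-dependent angle changes the counterfactuals without affecting their support objectives. Theorem 2 leaves no such ambiguity. It needs neither their span condition nor partially intersecting supports, and it covers the second example, where both of their support conditions fail. In exchange, it needs bounded style and control of magnitudes.

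### 4.3 Strict Log-Convexity for Stable Counterfactuals

For an exact model, define $(c,v)$ by $G(c,v)=\hat G(\hat c,t)$, and draw an independent uniform $t'$. The optimization error and the counterfactual error are
$$\Delta(M)=\mathcal L_I(M)-\mathcal L_*,\qquad \mathrm{Err}(M)=\min_\tau\ \mathbb E\big\|\hat G(\hat c,t')-G(c,\tau t')\big\|_1,$$
where $\tau$ ranges over the symmetries of the cube.

**Theorem 3.** *In the setting of Theorem 2, let $\rho$ be log-convex, let $w_j\ge w_0>0$ for all $j$, and let $G$ be $L$-Lipschitz for the $\ell_1$ norms.*

*i. $\mathrm{Err}$ tends to zero along every minimizing sequence if and only if $\rho$ is strictly log-convex.*

*ii. If $I''\ge\mu>0$, every exact model satisfies*
$$\mathrm{Err}\le L\left(\frac{\Delta}{\gamma\min I}+\sqrt{\frac{2d_s\Delta}{\mu w_0}}\right). \tag{3}$$
*For no such generator can this bound be replaced by $o(\sqrt\Delta)$ as $\Delta\to0$.*

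*iii. Keep $I''\ge\mu>0$, but let the data come from another generator $G^\dagger$ with the same latent law. Suppose that, for some $\epsilon\in[0,1)$ and all $z,\xi$,*
$$(1-\epsilon)\|J_G(z)\xi\|_1\le\|J_{G^\dagger}(z)\xi\|_1\le(1+\epsilon)\|J_G(z)\xi\|_1.$$
*Take an exact model for these data whose penalty is within $\delta$ of the infimum. Its error relative to $G^\dagger$ satisfies (3), with $L$ replaced by $(1+\epsilon)L$ and $\Delta$ by $(\delta+2\epsilon\mathcal L_*)/(1-\epsilon)$.*

Appendix A.3 gives the proof.

**Interpretation.** Under a uniform prior, hiding style in content is asymptotically free. Strict log-convexity gives it a positive cost. Part iii allows a Jacobian with no zero entries, provided that it is close to a sparse one.

## 5 Implications for Unsupervised Counterfactual Generation

**MATTE's sparsity loss.** MATTE differentiates with respect to $s$, which a learned flow produces from Gaussian $\tilde s$. If the flow can dilate $s$ freely, rescaling makes any finite loss arbitrarily small without changing the representation. Suppose instead that the flows $\tilde s\mapsto s$ include the identity and share a Lipschitz bound. The literal loss then has infimum zero by Theorem 1-i, and it dominates a positive multiple of (1). Its minimizing sequences therefore collapse too.

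**Style intervention.** MATTE sets the exogenous style to the mean code of several donors. Suppose that $m$ donors are drawn independently from a style class of probability $q>0$. In any exact model, the density of their mean code is at most $q^{-m}$ times that of a mean of $m$ prior draws. Theorem 1-iii thus covers this intervention.

**The sparsity weight.** Yan et al. report that a larger sparsity weight raises BLEU and generally lowers transfer accuracy. Collapse would produce the same trend, since it makes the output copy the input. We do not claim that it explains their experiment.

## 6 Conclusion and limitations

The prior is irrelevant to a support count, but it decides whether the $\ell_1$ style penalty can identify anything. Log-convexity is always necessary for a minimizer to exist. Under Assumption 1 it suffices for identification, and strict log-convexity characterizes stability.

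These are population results for the style penalty alone. The collapsing models have growing content derivatives, so limited capacity or additional losses may restrain them. The positive results require decoders that are invertible up to the boundary of a bounded style range. They also require different exogenous style coordinates to act mostly on different observed coordinates. We have not tested log-convex priors empirically.

## A Appendix

### A.1 Proof for Theorem 1

Let $E_j(W,M)$ be the $j$-th summand of $\mathcal L_W(M)$. For the two lemmas below, fix an index $j$, a positive continuous weight $W$ on $(0,1)$, an exact model $M=(p,F)$ with $E_j(W,M)<\infty$, and $0<\alpha<\beta<1$.

Call a smooth function $\eta(\theta,v)$ *admissible* if it is 1-periodic with mean zero in $\theta$, vanishes for $v\notin[\alpha,\beta]$, and satisfies $1+\partial_v\eta>0$.

**Lemma 1 (Oscillation).** *Let $\eta$ be admissible, and let $\chi:\mathbb R^{d_c}\to[0,1]$ be smooth with compact support. For large $N$ there are exact models $M_N=(p,F\circ h_N)$ such that*
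$$E_j(W,M_N)\to\mathbb E\left[\|\partial_jF(\hat c,t)\|_1\int_0^1W\big(t_j+\chi(\hat c)\eta(\theta,t_j)\big)\,d\theta\right]. \tag{4}$$
*For $l\ne j$ and every weight $W'\geq 0$, we have $E_l(W',M_N)=E_l(W',M)$.*

*Proof.* Replace the first content coordinate by
$$a=\int_0^{\hat c_1}p(r,\hat c_2,\dots,\hat c_{d_c})\,dr.$$
This change of variables has Jacobian determinant $p$. It turns the latent law into Lebesgue measure on $\Omega\times Q$, where $\Omega$ is open and its sections in the $a$-direction are intervals. Write $v$ for the $j$-th style coordinate. All other coordinates are parameters, and we suppress them.

Define
$$H(\theta,v)=\int_0^\theta\eta(\theta',v)\,d\theta',\qquad U_N(a,v)=N^{-1}\chi\,H(Na,v),$$
$$\Gamma_N(a,v)=(a+\partial_vU_N,\ v),\qquad\Theta_N(a,v)=(a,\ v+\partial_aU_N).$$
Since $\eta$ has mean zero, $H$ is periodic. Hence, uniformly,
$$\partial_vU_N=O(1/N),\qquad\partial_v^2U_N=O(1/N),\qquad\partial_aU_N=\chi\,\eta(Na,v)+O(1/N).$$
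Both maps have the same Jacobian determinant,
$$D_N=1+\partial_a\partial_vU_N=1+\chi\,\partial_v\eta(Na,v)+O(1/N).$$
For large $N$ it is bounded below by a positive constant.

Each map is strictly increasing in the one coordinate that it changes, and is the identity near both ends of that coordinate's interval. Both are therefore diffeomorphisms, and $h_N=\Gamma_N\circ\Theta_N^{-1}$ preserves Lebesgue measure.

These maps are the identity outside $K=\operatorname{supp}\chi\times\{t\in Q:\alpha\le t_j\le\beta\}$, so they preserve $K$. On $K$, the content derivatives of $F$ are integrable by exactness. So is $\partial_vF$, because $W$ is bounded below on $[\alpha,\beta]$. For fixed $N$ the derivative of $h_N$ is bounded, so the content derivatives of $F\circ h_N$ are integrable on $K$. Thus $M_N$ is exact.

For $l\ne j$, the map $h_N$ fixes $t_l$, and its other components do not depend on $t_l$. Hence $\partial_l(F\circ h_N)=(\partial_lF)\circ h_N$, and $E_l$ is unchanged.

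Next differentiate $(F\circ h_N)\circ\Theta_N=F\circ\Gamma_N$ in $v$, and change variables by $\Theta_N$. The contribution of $K$ to $E_j(W,M_N)$ becomes
$$\int_KW(v+\partial_aU_N)\,\big\|(\partial_vF)\circ\Gamma_N+\partial_v^2U_N\cdot(\partial_aF)\circ\Gamma_N\big\|_1. \tag{5}$$
Composition with $\Gamma_N$ is uniformly bounded on $L^1$, and $\Gamma_N\to\mathrm{id}$ uniformly. Approximation by compactly supported continuous functions gives $f\circ\Gamma_N\to f$ in $L^1(K)$ for every $f\in L^1(K)$. The norm in (5) therefore converges in $L^1(K)$ to $\|\partial_vF\|_1$.

The first factor in (5) is bounded, and it differs uniformly by $o(1)$ from $W(v+\chi\eta(Na,v))$. By periodic averaging, it converges weak-$*$ in $L^\infty(K)$ to $\int_0^1W(v+\chi\eta(\theta,v))\,d\theta$. Nothing changes outside $K$, so (4) follows. ∎

**Lemma 2 (Chords).** *Let $W^{\alpha\beta}$ be $W$ with its graph over $[\alpha,\beta]$ replaced by the chord. For every $\delta>0$ there is an exact model $M'$ with*
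$$E_j(W,M')\le E_j(W^{\alpha\beta},M)+\delta.$$
*The summands with $l\ne j$ are unchanged for every weight.*

*Proof.* We construct $\eta$ after rescaling $[\alpha,\beta]$ to $[0,1]$. Fix a small $\epsilon>0$. Let $\zeta:(0,1)\to[0,1]$ be smooth, compactly supported, and equal to one on $[\epsilon,1-\epsilon]$. Put $q=\int\zeta\in[1-2\epsilon,1)$. Let $k\ge0$ be smooth and 1-periodic, with integral one over a period and support within $\epsilon$ of the integers. Set
$$\bar\zeta(\theta)=\int_0^1\zeta(r)k(r-\theta)\,dr,\qquad f(\theta,r)=1+q\,\zeta(r)\big(q\,k(r-\theta)-\bar\zeta(\theta)\big).$$
We have $0\le\bar\zeta\le1$ and $\int_0^1\bar\zeta=q$. Consequently,
$$\int_0^1f\,dr=\int_0^1f\,d\theta=1,\qquad f\ge1-q+q^2\zeta(r)k(r-\theta)>0.$$
So $\eta(\theta,v)=\int_0^v(f(\theta,r)-1)\,dr$ vanishes near both endpoints and is admissible.

For $\theta\in(2\epsilon,1-2\epsilon)$, the density $f(\theta,\cdot)$ gives mass at least $q^2$ to $[\theta-\epsilon,\theta+\epsilon]$. As $\epsilon\to0$, it follows that $v+\eta(\theta,v)\to\mathbf 1\{\theta<v\}$ for almost every $\theta\in(0,1)$. In the original scale, this gives
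$$\int_0^1W(v+\eta(\theta,v))\,d\theta\to W^{\alpha\beta}(v).$$
In (4), first let $\chi\to1$ pointwise and then let $\epsilon\to0$. Dominated convergence applies because $W$ is bounded on $[\alpha,\beta]$ and $\|\partial_jF\|_1$ is integrable on $\{\alpha\le t_j\le\beta\}$. ∎

*Proof of Theorem 1.* **Part i.** Fix $M$ with $\mathcal L_I(M)<\infty$. Let $I_\delta$ be the convex envelope of $I|_{[\delta,1-\delta]}$, extended by $I$ outside this interval. The chord formula gives $I_\delta\downarrow\check I$ as $\delta\downarrow0$.

The set $\{I_\delta<I\}$ is a countable union of disjoint open intervals, and on each of them $I_\delta$ is the chord of $I$. By dominated convergence, finitely many chord replacements turn $I$ into a weight $V$ with $E_j(V,M)$ arbitrarily close to $E_j(\check I,M)$.

All intermediate weights are positive, continuous, and within constant factors of $I$. Apply Lemma 2 to the replacements in reverse order. This gives $M'$ with $E_j(I,M')$ at most $E_j(\check I,M)$ plus an arbitrarily small error, and it leaves the other summands unchanged. Treating $j=1,\dots,d_s$ in turn yields
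$$\inf\mathcal L_I\le\mathcal L_{\check I}(M). \tag{6}$$
Since $\check I\le I$, the two infima agree.

If $\rho$ is supported on $\mathbb R$, integrability forces $\liminf I=0$ at both ends of $(0,1)$. The chord formula then gives $\check I=0$.

**Part ii.** If $I$ is not convex, then $I>\check I$ on some open interval. A diffeomorphism has $\partial_j\hat G\ne0$ everywhere. Thus $\mathcal L_{\check I}(M)<\mathcal L_I(M)$ whenever the latter is finite, and (6) shows that $M$ is not a minimizer.

**Part iii.** In both cases $I>\check I$ throughout $(0,1)$. In the first, $\check I=0$. In the second, $\check I$ is the chord joining the endpoint limits of $I$, and a concave non-affine function lies strictly above that chord.

By (6), a minimizing sequence has $\mathcal L_{I-\check I}(M_n)\to0$. First let $t'$ be uniform. Change $t$ into $t'$ one coordinate at a time and integrate the derivative along each step. This gives
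$$\mathbb E\Big[\mathbf 1\{t,t'\in[\delta,1-\delta]^{d_s}\}\,\|\hat G_n(\hat c,t')-\hat G_n(\hat c,t)\|_1\Big]\le\frac{\mathcal L_{I-\check I}(M_n)}{\min_{[\delta,1-\delta]}(I-\check I)}\to0.$$
The excluded event has probability at most $4d_s\delta$, which proves convergence in probability.

Now let the density of $t'$ be at most $f\in L^1(Q)$. For each $\Lambda>0$, the probability of any event is at most $\Lambda$ times its probability under uniform $t'$, plus $\int_{\{f>\Lambda\}}f$. Let $n\to\infty$ and then $\Lambda\to\infty$. ∎

### A.2 Proof for Theorem 2

Put $W=\check I$. At an interior point where $W=I$, every supporting line of $W$ is tangent to $I$, so $W'=I'$ there. Elsewhere $W$ is locally a chord of $I$. Thus $W$ is convex and differentiable with $|W'|\le\max|I'|$, and it extends to a $C^1$ function on $[0,1]$. Also $\min I\le W\le I$.

Fix $j$ and write $w=w_j$. Define
$$T_0(r)=W(r)-rW'(r),\qquad T_1(r)=W(r)+(1-r)W'(r),$$
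$$\Pi_j(y,v)=\int_0^vT_0(r)w(y,r)\,dr+\int_v^1T_1(r)w(y,r)\,dr,$$
$$R_j(t,y,v)=\int_t^v\big(W'(r)-W'(t)\big)w(y,r)\,dr.$$
Convexity gives $R_j\ge0$. Since $(1-r)T_0(r)+rT_1(r)=W(r)$, Fubini's theorem gives
$$\int_0^1\Pi_j(y,v)\,dv=\int_0^1W(r)w(y,r)\,dr. \tag{7}$$

**Lemma 3 (Cost of a style curve).** *Let $(y(t),v(t))$, $t\in[0,1]$, be a smooth curve in $\mathcal Z$ with $v(0)=0$ and $v(1)=1$. Under Assumption 1,*
$$\int_0^1W(t)\Big\|\frac d{dt}G(y,v)\Big\|_1dt\ \ge\ \int_0^1\Big[\Pi_j(y,v)+R_j(t,y,v)+\gamma W(t)\|\dot y\|_1\Big]dt.$$

*Proof.* Define
$$S(t,y,v)=W(t)\int_t^vw(y,r)\,dr+(1-t)\int_0^tT_0(r)w(y,r)\,dr-t\int_t^1T_1(r)w(y,r)\,dr.$$
Then $S(0,y,0)=S(1,y,1)=0$ for every $y$, and $\partial_vS=W(t)w(y,v)$.

In $\partial_tS$, the terms containing $w(y,t)$ cancel. Using $T_1-T_0=W'$, we obtain
$$\partial_tS=W'(t)\int_t^vw(y,r)\,dr-\Pi_j(y,t)=-\Pi_j(y,v)-R_j(t,y,v).$$

The function $S$ integrates $w(y,\cdot)$ against a kernel that does not depend on $y$. This kernel has absolute value at most $W(t)+\max I+\max|I'|\le\kappa W(t)$. Therefore
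$$|S(t,y',v)-S(t,y,v)|\le\kappa W(t)\int_0^1\|\partial_jG(y',r)-\partial_jG(y,r)\|_1\,dr.$$
It follows that $S$ is Lipschitz along the curve and that, almost everywhere,
$$\frac{dS}{dt}\le-\Pi_j-R_j+W(t)\Big[w\dot v+\kappa\int_0^1\|J_y\partial_jG(y,r)\dot y\|_1\,dr\Big].$$

On the other hand, split the observed coordinates into $A=A_j(y,v)$ and its complement. The triangle inequality gives
$$\Big\|\frac{dG}{dt}\Big\|_1\ge w|\dot v|-\|(J_yG\,\dot y)_A\|_1+\|(J_yG\,\dot y)_{A^c}\|_1.$$
By (2), the bracket above is at most $\|dG/dt\|_1-\gamma\|\dot y\|_1$. Integrate over $[0,1]$ and use that $S$ vanishes at both ends. ∎

*Proof of Theorem 2.* Let $M$ be exact and put $h=G^{-1}\circ\hat G$.

**Alignment.** At a point of $\mathcal Z$ where exactly $q$ style coordinates lie in $\{0,1\}$, the largest linear subspace in the tangent cone has codimension $q$. A diffeomorphism preserves this number. Hence $h$ permutes the connected components of the set where $q=1$, and also their closures, which are the facets $\{t_j=0\}$ and $\{t_j=1\}$.

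Two facets are disjoint exactly when they are opposite, so this permutation is induced by a cube symmetry $\tau$. Replace $G(c,v)$ by $G(c,\tau v)$. This preserves Assumption 1 and $\mathcal L_*$, and now $h$ maps each facet to itself.

**The optimal value.** Write $h(\hat c,t)=(c,v)$ and $y_j=(c,v_{-j})$. Apply Lemma 3 to each curve $t_j\mapsto h(\hat c,t)$, and average over $(\hat c,t_{-j})$.

Exactness says that $h(\hat c,t)$ has law $p_c\otimes\mathrm{Unif}(Q)$. The function $\Pi_j$ is integrable because $w_j$ is, and (7) gives $\mathbb E\,\Pi_j=\mathbb E[W(v_j)w_j]$. These means sum to at least $\mathcal L_*$. Since $I\ge W\ge\min I$,
$$\mathcal L_I(M)\ge\mathcal L_*+\sum_j\mathbb E\,R_j(t_j,y_j,v_j)+\gamma\min I\sum_j\mathbb E\Big\|\frac{\partial y_j}{\partial t_j}\Big\|_1. \tag{8}$$

The true model with the best reflections has $\mathcal L_{\check I}=\mathcal L_*$ and finite $\mathcal L_I$. So (6) and (8) give $\inf\mathcal L_I=\mathcal L_*$. If $I$ is convex, this model attains the infimum. Otherwise no model does, by Theorem 1-ii.

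**The minimizers.** At a minimizer, (8) and continuity force $\partial y_j/\partial t_j\equiv0$ for every $j$. Hence
$$h(\hat c,t)=\big(\phi(\hat c),\psi_1(\hat c,t_1),\dots,\psi_{d_s}(\hat c,t_{d_s})\big).$$
The Jacobian of $h$ is block triangular and nonsingular, and $h$ preserves facets. So each $\psi_j(\hat c,\cdot)$ is an increasing diffeomorphism of $[0,1]$. Since $h$ is bijective, $\phi$ is then a diffeomorphism.

Finally, exactness gives
$$\hat p(\hat c)=p_c(\phi(\hat c))\,|\det J_\phi(\hat c)|\prod_j\partial_j\psi_j(\hat c,t_j).$$
Only the $j$-th factor of the product can depend on $t_j$, so it is constant in $t_j$. The endpoint values force $\psi_j(\hat c,t_j)=t_j$. ∎

### A.3 Proof for Theorem 3

Here $W=I$. Align the model as in Appendix A.2, and write $h(\hat c,t)=(c,v)$ and $h(\hat c,t')=(c',v')$.

**Upper bounds.** The pairs $(t',v')$ and $(t,v)$ have the same law. Hence
$$\mathrm{Err}\le L\big(\mathbb E\|c'-c\|_1+\mathbb E\|v-t\|_1\big). \tag{9}$$
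Changing one coordinate at a time and using (8) gives
$$\mathbb E\|c'-c\|_1\le\sum_j\mathbb E\Big\|\frac{\partial c}{\partial t_j}\Big\|_1\le\frac{\Delta}{\gamma\min I}.$$

Let $D(t,v)=I(v)-I(t)-I'(t)(v-t)$. Since $R_j\ge w_0D(t_j,v_j)$, inequality (8) also gives
$$\sum_j\mathbb E\,D(t_j,v_j)\le\Delta/w_0.$$
If $I$ is strictly convex, $D$ is continuous on $[0,1]^2$ and positive off the diagonal. Then $\Delta\to0$ implies $\mathbb E\|v-t\|_1\to0$, which proves sufficiency in part i. If $I''\ge\mu$, then $D\ge\mu(v-t)^2/2$, and Cauchy–Schwarz gives (3).

**Lower bounds.** Reflect the true model so that it is optimal. Apply Lemma 1 to it with $j=1$, a fixed $\chi\not\equiv0$, and
$$\eta(\theta,v)=\epsilon\,b(v)\sin2\pi\theta,$$
where $b$ is a nonzero smooth bump supported in $(\alpha,\beta)$. This $\eta$ is admissible for small $\epsilon$. By (4) and Taylor's theorem,
$$\lim_N\Delta(M_N)=O(\epsilon^2).$$
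The limit is exactly zero if $I$ is affine on $[\alpha,\beta]$.

Let $C=\operatorname{supp}\chi$. The map $h_N$ preserves the compact set $C\times Q$, on which the embedding $G$ is bi-Lipschitz. So the error for a symmetry $\tau$ is at least a fixed positive multiple of
$$\mathbb E\big[\mathbf 1_C(\hat c)\,\|v'-\tau t'\|_1\big].$$
We have $\|v'-t'\|_1=O(\epsilon+1/N)$. For $\tau\ne\mathrm{id}$, the expectation is therefore bounded away from zero when $\epsilon$ is small and $N$ is large. For $\tau=\mathrm{id}$, changing variables by $\Theta_N$ shows that it equals $\int_K|\partial_aU_N|\,D_N$. Here $D_N\ge1/2$, so periodic averaging bounds its lower limit from below by a positive multiple of $\epsilon$.

Consequently $\liminf_N\mathrm{Err}(M_N)\ge c_1\epsilon$, with $c_1>0$ independent of small $\epsilon$. Letting $\epsilon\to0$ proves sharpness in part ii. If $I$ is convex but not strictly convex, it is affine on some $[\alpha,\beta]\subset(0,1)$. Fixing a small $\epsilon$ then gives a minimizing sequence whose error stays bounded away from zero. This proves necessity in part i.

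**Dense perturbations.** The model $G^\dagger\circ h$ is exact for the perturbed data if and only if $G\circ h$ is exact for the original data. The ratio of their penalties lies in $[1-\epsilon,1+\epsilon]$. If the former is within $\delta$ of its infimum, then
$$(1-\epsilon)\,\mathcal L_I(G\circ h)\le(1+\epsilon)\mathcal L_*+\delta.$$
Hence $\Delta(G\circ h)\le(\delta+2\epsilon\mathcal L_*)/(1-\epsilon)$. The bounds on the two expectations in (9) concern only $h$, and $G^\dagger$ is $(1+\epsilon)L$-Lipschitz on the convex set $\mathcal Z$. This proves part iii. ∎
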